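# Minimax-Optimal Model-based Reinforcement Learning for Confounded POMDPs without Concentrability Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) for confounded partially observable Markov decision processes (POMDPs) in the kernel bridge model of Hong, Qi and Xu (2024). Their suboptimality bound decays more slowly than $N^{-1/12}$ in the number $N$ of trajectories, and it scales with concentrability coefficients of entire histories. We first show that the bridge equations force the emission kernel to have finite rank. If the reproducing kernel separates actions, their source condition also makes the inverse problem well posed. We then construct a closed-form estimator that evaluates all history-dependent policies simultaneously with error $O(T^2N^{-\beta/(2\beta+1)})$, where $T$ is the horizon and $\beta$ measures the smoothness of a single observation. The learned policy obeys the same bound, which contains no concentrability coefficient. The evaluation bound is minimax optimal in both $N$ and $T$. Finally, for general kernels under partial coverage, we determine the minimax exponent of policy learning.

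## 1. Introduction

Offline RL learns a decision rule from previously collected trajectories. When the agent who collected them acted on a state that was not recorded, the data come from a confounded POMDP, and methods designed for Markov decision processes are biased. Proxy variables remove this bias in off-policy evaluation (Tennenholtz et al., 2020; Bennett & Kallus, 2021; Shi et al., 2022; Miao et al., 2022). For policy learning, Lu et al. (2022) obtain an $N^{-1/2}$ rate under partial coverage, but their bound depends on the complexity of the policy class.

Hong, Qi and Xu (2024), henceforth HQX, allow an unrestricted policy class by estimating bridge functions that do not depend on the policy. Up to a logarithm, their Theorem 4.2 states that
$$\mathrm{SubOpt}(\widehat\pi)\lesssim\sum_{t=1}^T(T-t+1)\,C_t^{\pi^*}N_2^{-\frac{\gamma}{4\gamma+4}},\qquad N=N_2+N_2^{\frac{c_1+1}{c_1-1}\frac{\gamma(c_2+1)}{\gamma c_2+1}}.\tag{1}$$
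Here $\gamma>1$ is an eigenvalue decay exponent, and $c_1,c_2\in(1,2]$ are the source exponents of two regression stages. Since $N\ge N_2^3$, the exponent in $N$ is below $1/12$. The coefficient $C_t^{\pi^*}$ compares laws of whole histories. It is at least $|\mathcal A|^{t/2}$ for a deterministic optimal policy and a uniform behavior policy.

Later work has not, to our knowledge, improved (1). Kuang et al. (2025) sharpen evaluation bounds for tabular models. Venkatesh & Malikopoulos (2026) cross-fit the estimator of HQX, and leave explicit rates and policy guarantees open. Optimal rates for kernel instrumental variable regression are known when the first-stage sample is sufficiently large relative to the second (Meunier et al., 2024; Baquet & Van Bever, 2026).

There are three technical challenges. (1) The bridges solve inverse problems that appear to be ill posed. (2) Both nuisance functions of HQX, a conditional density and a conditional mean embedding, condition on a growing history. (3) A policy value involves a product of up to $T$ estimated bridges, so errors could grow exponentially.

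Our contributions are as follows. First, we prove a structural result (Theorem 3.2). Integrating the reward out of a bridge gives a compact operator that fixes every emission density. This yields finite rank and, for $c_2>1$ and an action-separating kernel, a spectral gap.

Second, in that case we replace (1) by
$$T^2N^{-\frac{\beta}{2\beta+1}},\qquad \beta\ge\gamma c_2/2$$
(Theorem 4.2). We need no concentrability coefficient, no density estimator and no assumption that estimated value functions are bounded. For $\gamma=c_1=c_2=2$, the rate improves from $N^{-5/108}$ to $N^{-2/5}$.

Third, for arbitrary kernels and all $c_1,c_2\in[1,2]$, we obtain the rate
$$N^{-\frac{\beta}{2\beta+1}}+N^{-\frac{c_1c_2}{1+c_1+c_1c_2}}$$
under partial coverage (Theorem 4.3). Both exponents always exceed $1/4$. Theorem 4.4 gives lower bounds that match both results.

Several ingredients are borrowed. The identification formula and its error decomposition are due to HQX. Perturbation bounds for products of observable operators go back to Hsu et al. (2012). Kandasamy et al. (2016) and De Castro et al. (2017) treat nonparametric emissions, assuming finitely many states. Using a first stage fitted on a separate sample as an instrument follows Angrist & Krueger (1995), and our undersmoothing is in the spirit of Newey & Robins (2018). Pessimism over bridge functions is from Lu et al. (2022). The lower bounds use Assouad's method and random-sign mixtures as in Robins et al. (2009).

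## 2. Preliminaries

Consider a POMDP with horizon $T$, a general state space $\mathcal S$, an observation space $\mathcal O$ and a finite action set $\mathcal A$. A baseline covariate $O_0$, with values in any measurable space, is drawn jointly with $S_1$. At stage $t$, the hidden state emits $O_t\sim\mathcal E_t(\cdot\mid S_t)$ and an action $A_t$ is chosen. The reward $R_t\in[-1,1]$ and the state $S_{t+1}$ are then drawn given $(S_t,A_t)$, independently of everything earlier. Integrals $do$ and $dr$, and all densities, refer to the uniform probability measures on $\mathcal O$ and $[-1,1]$.

Let $H_t=(O_1,A_1,\dots,O_t,A_t)$. A policy draws $A_t\sim\pi_t(\cdot\mid O_t,H_{t-1})$ and has value $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$. Fix any class $\Pi$ of policies, possibly all of them. Let $\pi^*$ maximize $\mathcal V$ over $\Pi$, and put $\mathrm{SubOpt}(\pi)=\mathcal V(\pi^*)-\mathcal V(\pi)$.

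The data are $N$ independent copies of $(O_0,(O_t,A_t,R_t)_{t\le T})$, generated by an unknown behavior policy $A_t\sim\pi^b_t(\cdot\mid S_t)$. We write
$$W_t=(A_t,O_t),\quad X_t=(O_0,H_{t-1},A_t),\quad Y_t=(R_t,O_t),\quad Z_t=(O_{t+1},O_t).$$

**Notations.** Unmarked expectations refer to the offline distribution. The four variables above have separable reproducing kernel Hilbert spaces $\mathcal H_W,\mathcal H_{X_t},\mathcal H_Y,\mathcal H_Z$, with kernels bounded by one. The feature maps of the first two are $\phi$ and $\psi_t$. We set $(x\otimes y)u=\langle y,u\rangle x$. Operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$, and the zeroth power of an operator is the identity. Constants in $\lesssim$ depend only on $|\mathcal A|$ and the parameters $M,\beta,c_1,c_2$ below. Maxima over $\Pi$ are taken to be attained; $1/N$-maximizers serve equally well.

## 3. Methods

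Section 3.1 derives the structure of the bridge model, Section 3.2 estimates the bridges, and Section 3.3 turns the estimates into a policy.

### 3.1. Policy Value Identification

Define the contractions $\iota_a:L^2(\mathcal O)\to\mathcal H_W$ and $J:\mathcal H_Y\to L^2(\mathcal O)$ by
$$\iota_av=\int\phi(a,o)v(o)\,do,\qquad (Jf)(o)=\int f(r,o)\,dr.$$
Put
$$m_t(s,a)=\iota_a\mathcal E_t(\cdot\mid s),\qquad \mu_t=\mathbb E[\phi(W_t)\mid X_t]=\mathbb E[m_t(S_t,A_t)\mid X_t],\qquad\Sigma_t=\mathbb E[\mu_t\otimes\mu_t].$$
Let $\Sigma_Y,\Sigma_Z$ be the uncentered covariance operators of $\mathcal H_Y,\mathcal H_Z$ under the uniform measures. Fix $M\ge1$ and $c_2\in[1,2]$, and set $\nu=(c_2-1)/2$.

**Assumption 3.1** (Bridge functions and source condition). There are operators
$$B_{R,t}=\Sigma_Y^\nu G_{R,t}\Sigma_t^\nu\quad(t\le T),\qquad B_{D,t}=\Sigma_Z^\nu G_{D,t}\Sigma_t^\nu\quad(t<T),$$
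with $\|G_{R,t}\|_{\rm HS},\|G_{D,t}\|_{\rm HS}\le M$, such that for every $(s,a)$,
$$B_{R,t}m_t(s,a)=p(r_t,o_t\mid s,a),\qquad B_{D,t}m_t(s,a)=p(o_{t+1},o_t\mid s,a).\tag{2}$$

The bridge functions of HQX are $B_{R,t}\phi(w)$ and $B_{D,t}\phi(w)$. Equations (2) are their (38)–(39). They derive these almost surely from completeness, and then apply them at every $(s,a)$ to identify the value of every policy. We assume (2) in that form. The factorization is their Assumption D.16(a), where $c_2>1$. For $c_2=1$ it only bounds the norms of the bridges.

We say that the kernel *separates actions* if $\langle\phi(a,o),\phi(a',o')\rangle=0$ whenever $a\neq a'$. This amounts to fitting one function per action.

Let $\mathcal G=\mathbb R\oplus\mathcal H_W^{\mathcal A}$ and $\Phi(o)=(\phi(a,o))_{a\in\mathcal A}$. Put $\omega_t=(R_t,\Phi(O_{t+1}))\in\mathcal G$, with $\Phi(O_{T+1})=0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the nonzero singular values of the known operator $J\Sigma_Y^\nu$, and let $e_j\in L^2(\mathcal O)$ be its left singular functions. An operator $\theta:\mathcal H_W\to L^2(\mathcal O;\mathcal G)$ has coefficients $\theta_ju=\int e_j(o)(\theta u)(o)\,do$.

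**Theorem 3.2** (Structure of the bridge model). *Under Assumption 3.1, the following hold for every $t$.*

*(a) The densities $\mathcal E_t(\cdot\mid s)$ are bounded by $M$ and span a space of dimension at most $M^2$. Hence $\mathcal U_t=\mathrm{span}\{m_t(s,a)\}$, which contains the range of $\Sigma_t$, has dimension at most $|\mathcal A|M^2$.*

*(b) If $c_2>1$ and the kernel separates actions, every nonzero eigenvalue of $\Sigma_t$ is at least $\lambda_*=M^{-2/(c_2-1)}$.*

*(c) There is a unique operator $\Theta_t:\mathcal H_W\to L^2(\mathcal O;\mathcal G)$ that vanishes on $\mathcal U_t^\perp$ and satisfies*
$$(\Theta_tm_t(s,a))(o)=\mathcal E_t(o\mid s)\,\mathbb E[\omega_t\mid s,a].\tag{3}$$
*Moreover,*
$$\Theta_tu=\sum_je_j\,\Theta_{t,j}u,\qquad\Theta_{t,j}=\sigma_j\Gamma_{t,j}\Sigma_t^\nu,\qquad\sum_j\|\Gamma_{t,j}\|_{\rm HS}^2\lesssim1.\tag{4}$$

The proof is in Appendix B. The operators $\Theta_t$ retain the part of the bridges that policy values use. Given Hilbert–Schmidt operators $\theta=(\theta_t)_{t\le T}$ and a policy $\pi$, define $U_t(h)=U_t^{\pi,\theta}(h)\in\mathcal H_W^{\mathcal A}$ by $U_{T+1}=0$ and
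$$U_t(h)_a=\theta_t^*\big[o\mapsto\pi_t(a\mid o,h)\,\big(1,U_{t+1}(h,o,a)\big)\big].\tag{5}$$
With $q=\mathbb E\Phi(O_1)$, Lemma A.2 gives $\mathcal V(\pi)=\langle U_1^{\pi,\Theta},q\rangle$. This is Theorem 3.5 of HQX in backward form. We set $\widehat{\mathcal V}(\pi,\theta)=\langle U_1^{\pi,\theta},\widehat q\rangle$, where $\widehat q$ is the sample mean of $\Phi(O_1)$.

### 3.2. Estimation of Bridge Functions

Equation (3) implies the conditional moment restriction
$$\mathbb E[e_j(O_t)\omega_t-\Theta_{t,j}\phi(W_t)\mid X_t]=0,\tag{6}$$
which involves no density. Take a block of $3n$ trajectories and split it into three equal folds, with empirical means $\widehat{\mathbb E}_0,\widehat{\mathbb E}_1,\widehat{\mathbb E}_2$. Fix a truncation level $L$ and positive parameters $(\lambda_j,\tau_j)_{j\le L}$. We drop $t$ and abbreviate $\phi=\phi(W)$, $\psi=\psi(X)$.

**Stage 1.** Compute
$$\widehat\mu_j=\widehat{\mathbb E}_1[\phi\otimes\psi]\,\big(\widehat{\mathbb E}_0[\psi\otimes\psi]+\lambda_j\big)^{-1}\psi(X).$$

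**Stage 2.** Use $\widehat\mu_j$ as an instrument in (6):
$$\widehat\Lambda_j=\widehat{\mathbb E}_2[\phi\otimes\widehat\mu_j],\qquad\widehat\Theta_j=\widehat{\mathbb E}_2[e_j(O)\omega\otimes\widehat\mu_j]\,(\widehat\Lambda_j+\tau_j)^{-1}.$$
Set $\widehat\Theta_j=0$ if the inverse does not exist, and let $\widehat\Theta u=\sum_{j\le L}e_j\widehat\Theta_ju$.

### 3.3. Policy Optimization

Divide the data into $\ell$ blocks, so that $n=\lfloor N/(3\ell)\rfloor$. The blocks only serve to boost confidence, as in Hsu & Sabato (2016). When Theorem 3.2(b) applies, a plug-in method suffices.

**Algorithm 1** (Plug-in policy optimization).

1. Set $L=\lceil n^{1/(2\beta+1)}\rceil$, $\lambda_j=1$ and $\tau_j=n^{-\beta/(2\beta+1)}$. Estimate every $\Theta_t$ in each block.
2. For each $t$, keep the block estimate that is the center of the smallest operator-norm ball containing more than half of the block estimates. Call the resulting tuple $\widehat\Theta$.
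3. Let $\widehat{\mathcal V}(\pi)$ be $\widehat{\mathcal V}(\pi,\widehat\Theta)$ clipped to $[-T,T]$. Return $\widehat\pi\in\arg\max_\Pi\widehat{\mathcal V}(\pi)$.

In general we use confidence regions. Let $\theta_{>L}u=\theta u-\sum_{j\le L}e_j\theta_ju$. In each block, define
$$\widehat{\mathcal L}_t(\theta)=\sum_{j\le L}\mathrm{tr}\big\{(\theta_j-\widehat\Theta_{t,j})(\widehat\Lambda_{t,j}+\tau_j)(\theta_j-\widehat\Theta_{t,j})^*\big\}+\|\theta_{>L}\|_{\rm HS}^2.$$
Let $\mathfrak S$ be the set of tuples $\theta$ with $\|U_t^{\pi,\theta}(h)\|\le M(T-t+1)$ for all $\pi\in\Pi$, $t$ and $h$.

**Algorithm 2** (Conservative policy optimization, with constants $K_0,K_1\ge1$).

1. Set
$$\varepsilon=K_0\Big(n^{-\frac\beta{2\beta+1}}+n^{-\frac{c_1c_2}{1+c_1+c_1c_2}}\Big),\quad L=\lfloor\varepsilon^{-1/\beta}\rfloor,\quad\tau_j=(\varepsilon j^\beta)^{2/c_2},\quad\lambda_j=\tau_j^{1/c_1}.$$
2. Let $\mathrm{conf}$ consist of the $\theta\in\mathfrak S$ such that, for each $t$, $\widehat{\mathcal L}_t(\theta_t)\le K_1\varepsilon^2$ in more than half of the blocks.
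3. Return $\widehat\pi\in\arg\max_\Pi\inf_{\theta\in\mathrm{conf}}\widehat{\mathcal V}(\pi,\theta)$.

If $n=0$, $L=0$ or $\mathrm{conf}$ is empty, any policy may be returned.

## 4. Theoretical Results

Each theorem uses only some of the following conditions.

**Assumption 4.1.** For every $t$:

(a) (Eigenvalue decay). $\sigma_j\le Mj^{-\beta}$ for some $\beta>c_2/2$.

(b) (Relevant features). $\|\Sigma_tu\|\le M\|\mathbb E[\psi_t(X_t)\langle\phi(W_t),u\rangle]\|$ for all $u\in\mathcal H_W$.

(c) (First-stage smoothness). For some $c_1\in[1,2]$ and an operator $Q_t$ with $\|Q_t\|\le M$,
$$\langle u,\mu_t\rangle=\big\langle\Sigma_{X_t}^{(c_1-1)/2}Q_tu,\psi_t(X_t)\big\rangle\quad\text{for all }u,\qquad\text{where }\Sigma_{X_t}=\mathbb E[\psi_t\otimes\psi_t].$$

(d) (Partial coverage). There is $w_t$ with $(C_t^{\pi^*})^2:=\int\mathbb E[w_t(X_t,o)^2]\,do<\infty$ such that
$$\mathbb E^{\pi^*}\sum_a\int\pi_t^*(a\mid o,H_{t-1})f(S_t,a,H_{t-1},o)\,do=\int\mathbb E[w_t(X_t,o)f(S_t,A_t,H_{t-1},o)]\,do$$
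whenever $|f|$ is bounded by a square-integrable function of $o$.

(e) (Bounded value functions). $\Theta\in\mathfrak S$.

After enlarging $M$, all five follow from the conditions of HQX.

- Their Assumption D.16(b) gives $\Sigma_t\otimes\Sigma_Y$ eigenvalues of order $j^{-\gamma}$. Since $B_{R,t}\mathbb E\mu_t$ is a density, $\|\Sigma_t\|\ge\|\mathbb E\mu_t\|^2\ge M^{-2}$, so $\Sigma_Y$ has eigenvalues $O(j^{-\gamma})$. As $\|J\Sigma_Y^\nu f\|\le\|\Sigma_Y^{c_2/2}f\|$, (a) holds with $\beta=\gamma c_2/2$, and possibly with a larger $\beta$.
- Their Assumption D.10 gives (c). In turn (c) gives (b), because $\Sigma_tu=Q_t^*\Sigma_{X_t}^{(c_1-1)/2}\mathbb E[\psi_t\langle\phi,u\rangle]$.
- Condition (d) is the integrated form of their equation (19). Taking $f=1$ shows that $C_t^{\pi^*}\ge1$.
- Their Assumption D.3, which they impose on all candidate bridges, gives (e). See Remark B.1.

Write $N_\delta=N/\log(2T/\delta)$ and $\ell_\delta=\lceil4\log(2T/\delta)\rceil$ for $\delta\in(0,1)$.

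**Theorem 4.2** (Main result). *Suppose that Assumptions 3.1 and 4.1(a),(b) hold, that $c_2>1$, and that the kernel separates actions. Algorithm 1 satisfies $\mathrm{SubOpt}(\widehat\pi)\le2\sup_\pi|\widehat{\mathcal V}(\pi)-\mathcal V(\pi)|$, where the supremum is over all history-dependent policies. With $\ell=1$,*
$$\mathbb E\sup_\pi|\widehat{\mathcal V}(\pi)-\mathcal V(\pi)|\lesssim\min\Big\{T,\;T^2N^{-\frac\beta{2\beta+1}}\Big\}.$$
*With $\ell=\ell_\delta$, the supremum is $\lesssim T^2N_\delta^{-\beta/(2\beta+1)}$ with probability at least $1-\delta$.*

The dependence on $N$ is that of estimating the density of one observation. Coverage has not become irrelevant: the theorem shows that Assumption 3.1 with $c_2>1$ already supplies all the coverage needed. The constant depends on $\lambda_*$ and grows as $c_2\downarrow1$. The next result includes that endpoint and allows any kernel.

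**Theorem 4.3.** *Suppose that Assumptions 3.1 and 4.1(a),(c),(d),(e) hold. For sufficiently large constants $K_0,K_1$ and $\ell=\ell_\delta$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\widehat\pi)\lesssim\sum_{t=1}^T(T-t+1)\,C_t^{\pi^*}\Big(N_\delta^{-\frac\beta{2\beta+1}}+N_\delta^{-\frac{c_1c_2}{1+c_1+c_1c_2}}\Big).$$

**Theorem 4.4** (Lower bounds). *Fix $c_1,c_2\in[1,2]$ and $\beta>c_2/2$. There are constants $M,c>0$ such that the following hold for every $N$, with $|\mathcal A|\le6$ and kernels that do not depend on $N$.*

*(a) For every $T$, there are a class $\Pi$ and a family of models satisfying Assumptions 3.1 and 4.1(a),(b) with an action-separating kernel. On some member of this family, any learner with output in $\Pi$ has*
$$\mathrm{SubOpt}(\widehat\pi)\ge c\min\Big\{T,\;T^2N^{-\frac\beta{2\beta+1}}\Big\}$$
*with probability at least $1/8$. The same holds for the uniform error of any evaluation method.*

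*(b) Let $T=1$ and let $\Pi$ be unrestricted. There is a family satisfying Assumptions 3.1 and 4.1, with $C_1^{\pi^*}\le M$. On some member of this family, any learner has*
$$\mathrm{SubOpt}(\widehat\pi)\ge c\Big(N^{-\frac\beta{2\beta+1}}+N^{-\frac{c_1c_2}{1+c_1+c_1c_2}}\Big)$$
*with probability at least $1/8$. If $c_2=1$, the kernel may be taken to separate actions.*

The three theorems are proved in Appendices C, D and E.

**Remark 4.5.** For action-separating kernels, the minimax exponent is $\beta/(2\beta+1)$ whenever $c_2>1$. At $c_2=1$ it is the minimum of $\beta/(2\beta+1)$ and $c_1/(2c_1+1)$. Part (b) also shows that neither $c_2>1$ nor action separation can be dropped from Theorem 4.2.

## 5. Discussion

Bridges that reproduce the density of the current observation force the emission kernel to have finite rank. This permits optimal rates, but it also limits the model: an emission kernel of infinite rank admits no such bridges.

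Some questions remain. The factor $T^2$ is optimal for uniform evaluation and for learning in a worst-case class $\Pi$. We have not shown that it is optimal for learning over all policies. Theorem 4.3 is shown to be optimal only in its dependence on $N$. Our tuning uses the smoothness exponents, and Algorithm 2 also uses $M$. Finally, the guarantees are statistical, and maximizing over history-dependent policies can be computationally hard.

## References

Angrist, J. D. and Krueger, A. B. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 1995.

Baquet, G. and Van Bever, G. Nonparametric instrumental kernel regression: The well- and misspecified setting under general link conditions. arXiv:2611.21391, 2026.

Bennett, A. and Kallus, N. Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. arXiv:2110.15332, 2021.

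De Castro, Y., Gassiat, E., and Le Corff, S. Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. *IEEE Transactions on Information Theory*, 2017.

Hong, M., Qi, Z., and Xu, Y. Model-based reinforcement learning for confounded POMDPs. *ICML*, 2024.

Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 2012.

Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

Kandasamy, K., Al-Shedivat, M., and Xing, E. P. Learning HMMs with nonparametric emissions via spectral decompositions of continuous matrices. *NeurIPS*, 2016.

Kuang, Q., Wang, J., Zhou, F., and Qi, Z. Breaking the order barrier: Off-policy evaluation for confounded POMDPs. *NeurIPS*, 2025.

Lu, M., Min, Y., Wang, Z., and Yang, Z. Pessimism in the face of confounders: Provably efficient offline reinforcement learning in partially observable Markov decision processes. arXiv:2205.13589, 2022.

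Meunier, D., Li, Z., Christensen, T., and Gretton, A. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.

Miao, R., Qi, Z., and Zhang, X. Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models. *NeurIPS*, 2022.

Minsker, S. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 2017.

Newey, W. K. and Robins, J. M. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

Shi, C., Uehara, M., Huang, J., and Jiang, N. A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*, 2022.

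Tennenholtz, G., Shalit, U., and Mannor, S. Off-policy evaluation in partially observable environments. *AAAI*, 2020.

Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

Venkatesh, N. and Malikopoulos, A. A. Cross-fitted proximal learning for model-based reinforcement learning. arXiv:2604.05185, 2026.

## A. Definitions and Auxiliary Lemmas

**Lemma A.1.** *Let $x_1,\dots,x_n$ be independent copies of an element $x$ of a separable Hilbert space, with $\|x\|\le1$.*

*(a) $\mathbb P(\|\widehat{\mathbb E}x-\mathbb Ex\|\ge r)\le2e^{-nr^2/8}$.*

*(b) There is an absolute constant $C$ such that, for $0<\lambda\le1$, with probability at least $1-C\lambda^{-1}e^{-n\lambda/C}$,*
$$\tfrac12(\mathbb E[x\otimes x]+\lambda)\preceq\widehat{\mathbb E}[x\otimes x]+\lambda\preceq\tfrac32(\mathbb E[x\otimes x]+\lambda).$$

Part (a) is from Pinelis (1994, Theorem 3.5). Part (b) is the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1; Minsker, 2017), applied to the outer products of $(\mathbb E[x\otimes x]+\lambda)^{-1/2}x_i$.

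The next lemma is the decomposition behind Lemma C.1 of HQX.

**Lemma A.2** (Error decomposition). *Run $\pi$ from any state $S_t=s$ and history $H_{t-1}=h$, and let $U=U^{\pi,\theta}$. Then*
$$\mathbb E^\pi\langle U_t(h),\Phi(O_t)\rangle=\sum_{k=t}^T(\mathbb E^\pi R_k+\Delta_k),$$
*where*
$$\Delta_k=\mathbb E^\pi\sum_a\int\pi_k(a\mid o,H_{k-1})\Big\langle\big(1,U_{k+1}(H_{k-1},o,a)\big),\big((\theta_k-\Theta_k)m_k(S_k,a)\big)(o)\Big\rangle do.$$

*Proof.* Let $v_k=\mathbb E^\pi\langle U_k(H_{k-1}),\Phi(O_k)\rangle=\mathbb E^\pi\sum_a\langle U_k(H_{k-1})_a,m_k(S_k,a)\rangle$. Substitute (5) and write $\theta_k=\Theta_k+(\theta_k-\Theta_k)$. By (3), the first part contributes $\mathbb E^\pi R_k+v_{k+1}$. The second contributes $\Delta_k$. Sum over $k$. □

Now fix $t$ and $j$, drop $t$, and condition on fold 0. Define
$$\zeta=(\widehat{\mathbb E}_0[\psi\otimes\psi]+\lambda_j)^{-1/2}\psi,\quad F=\mathbb E[\zeta\otimes\phi],\quad\widehat F_i=\widehat{\mathbb E}_i[\zeta\otimes\phi],\quad\Lambda_j=F^*F.$$
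Since $F=\mathbb E[\zeta\otimes\mu]$ vanishes on $\ker\Sigma$, Theorem 3.2(a) gives $\mathrm{rank}\,\Lambda_j\lesssim1$. Also $\widehat\mu_j=\widehat F_1^*\zeta$ and $\widehat\Lambda_j=\widehat F_2^*\widehat F_1$, so
$$\widehat\Lambda_j-\Lambda_j=(\widehat F_2-F)^*\widehat F_1+F^*(\widehat F_1-F).\tag{7}$$
Let $\Xi_j=\widehat{\mathbb E}_2[(e_j(O)\omega-\Theta_j\phi)\otimes\widehat\mu_j]$. Whenever $\widehat\Lambda_j+\tau_j$ is invertible,
$$(\widehat\Theta_j-\Theta_j)(\widehat\Lambda_j+\tau_j)=\Xi_j-\tau_j\Theta_j.\tag{8}$$

**Lemma A.3.** *Suppose $\mathbb E[\zeta\otimes\zeta]\preceq2I$. For a bounded self-adjoint $D$ determined by fold 0, let $v(D)=\|FD\|_{\rm HS}^2+\|D\|^2/(n\lambda_j)$. Then*
$$\mathbb E\|\Xi_jD\|_{\rm HS}^2\lesssim\frac{v(D)}n,\qquad\mathbb E\|D(\widehat\Lambda_j-\Lambda_j)D\|_{\rm HS}^2\lesssim\frac{\|D\|^2v(D)}n.$$

*Proof.* Since $\|\zeta\|^2\le1/\lambda_j$, an observation in fold 2 satisfies
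$$\mathbb E\|D\widehat\mu_j\|^2\le2\,\mathbb E\|\widehat F_1D\|_{\rm HS}^2\le2v(D).$$
The residual in $\Xi_j$ has conditional mean zero given $X$, by (6). Its conditional second moment is $\lesssim1$, because $\mathbb E[e_j(O)^2\mid X]\le M$ by Theorem 3.2(a). Given fold 1, the summands of $\Xi_j$ are independent and centered. This proves the first bound.

For the second bound, multiply (7) by $D$ on both sides. The first term is a centered average of $D\phi\otimes D\widehat\mu_j$, given fold 1. The second is a centered average of $DF^*\zeta\otimes D\phi$. Each of these tensors has mean squared norm at most $2\|D\|^2v(D)$. □

## B. Proof of Theorem 3.2

Drop $t$, and let $\mathcal D$ be the span of the emission densities.

**Part (a).** Integrating the first equation of (2) over the reward gives
$$JB_R\,\iota_av=v\qquad\text{for all }v\in\mathcal D,\ a\in\mathcal A.\tag{9}$$
The function $B_Rm(s,a)$ has norm at most $M$, so it is pointwise bounded by $M$. Hence so is $\mathcal E(\cdot\mid s)$. The operator $K=JB_R\iota_a$ on $L^2(\mathcal O)$ has $\|K\|_{\rm HS}\le M$. If $v_1,\dots,v_d\in\mathcal D$ are orthonormal, then $d=\sum_i\|Kv_i\|^2\le M^2$. Finally, $\mathcal U=\sum_a\iota_a\mathcal D$ and $\mu\in\mathcal U$.

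**Part (b).** The space $\mathcal H_W$ is an orthogonal sum of one block per action, and $\mu$ lies in the block of $A$. So $\Sigma$ is block diagonal. Each eigenvalue $\lambda>0$ therefore has a unit eigenvector $u$ in a single block, say that of $a$. Since $\langle\mu,u\rangle=0$ unless $A=a$,
$$u=\lambda^{-1}\mathbb E[m(S,A)\langle\mu,u\rangle]=\iota_av,\qquad v=\lambda^{-1}\mathbb E[\mathcal E(\cdot\mid S)\langle\mu,u\rangle]\in\mathcal D.$$
By (9),
$$1=\|u\|\le\|v\|=\|JB_Ru\|\le M\|\Sigma^\nu u\|=M\lambda^\nu.$$
Thus $\lambda\ge M^{-1/\nu}=\lambda_*$.

**Part (c).** Let $P$ be the projection onto $\mathcal U$, and set $\Theta=\widetilde\Theta P$, where
$$(\widetilde\Theta u)(o)=\Big(\int r\,(B_Ru)(r,o)\,dr,\ \int\Phi(o')\,(B_Du)(o',o)\,do'\Big)$$
and $B_{D,T}=0$. Equation (3) follows from (2), and it determines $\Theta$ on $\mathcal U$. Since $P$ commutes with $\Sigma^\nu$, Assumption 3.1 gives $\Theta=\Theta^\circ\Sigma^\nu$ with $\|\Theta^\circ\|_{\rm HS}\lesssim1$.

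By (3), the range of $\Theta$ lies in $\mathcal D\otimes\mathcal G$. Hence (9) gives $\Theta=K\Theta$, with $K$ acting on the variable $o$. Now $K=(J\Sigma_Y^\nu)K'$, where $K'=G_R\Sigma^\nu\iota_a$ has norm at most $M$. Let $\Gamma_j$ be the coefficient of $K'\Theta^\circ:\mathcal H_W\to\mathcal H_Y\otimes\mathcal G$ along the $j$th right singular vector of $J\Sigma_Y^\nu$. Then (4) holds, with $\sum_j\|\Gamma_j\|_{\rm HS}^2\le M^2\|\Theta^\circ\|_{\rm HS}^2$. □

**Remark B.1.** Let $\widetilde U$ be given by (5) with $\theta=\widetilde\Theta$. Assumption D.3 of HQX states that $|\langle\widetilde U_t(h),\Phi(o)\rangle|\le T-t+1$. Inserting this at $t+1$ into (5) gives $\|\widetilde U_t(h)_a\|\le M(T-t+1)$. Each component of $\mathbb E[\Phi(O_{t+1})\mid s,a]$ lies in $\mathcal U_{t+1}$. Backward induction with (3) therefore shows that $U_t^{\pi,\Theta}(h)_a$ is the projection of $\widetilde U_t(h)_a$ onto $\mathcal U_t$. This gives Assumption 4.1(e) with constant $M\sqrt{|\mathcal A|}$.

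## C. Proof of Theorem 4.2

Since $\nu>0$, (4) shows that $\Theta_t$ vanishes on $\ker\Sigma_t$. We use two lemmas. The first shows that errors add up over time instead of multiplying.

**Lemma C.1.** *There is a constant $c>0$ such that, if $\eta:=\sum_t\|\theta_t-\Theta_t\|\le c$, then*
$$\sup_\pi|\widehat{\mathcal V}(\pi,\theta)-\mathcal V(\pi)|\lesssim T(\eta+\|\widehat q-q\|).$$

*Proof.* Fix $\pi$ and let $\bar u=\sup_{t,h}\|U_t^{\pi,\theta}(h)\|$, which is finite by (5). Put $E=|\mathcal A|(1+\bar u)\eta$. In Lemma A.2, $\sum_k|\Delta_k|\le E$. Hence, for all $t,s,h$,
$$\big|\big\langle U_t(h),\mathbb E[\Phi(O_t)\mid S_t=s]\big\rangle\big|\le T-t+1+E.\tag{10}$$

Write $U_t(h)_a=\theta_t^*f$ as in (5), so that $\|f\|\le1+\bar u$. By (3) and by (10) at $t+1$, every $(s,a')$ satisfies
$$|\langle\Theta_t^*f,m_t(s,a')\rangle|=\Big|\int\mathcal E_t(o\mid s)\,\big\langle f(o),\mathbb E[\omega_t\mid s,a']\big\rangle\,do\Big|\le T+E.$$
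Thus $|\langle\Theta_t^*f,\mu_t\rangle|\le T+E$, and so $\|\Sigma_t^{1/2}\Theta_t^*f\|\le T+E$. The vector $\Theta_t^*f$ lies in the range of $\Sigma_t$, so Theorem 3.2(b) gives $\|\Theta_t^*f\|\le\lambda_*^{-1/2}(T+E)$. Adding $\|(\theta_t-\Theta_t)^*f\|\le\eta(1+\bar u)$, we obtain
$$\bar u\lesssim T+\eta(1+\bar u).$$
For small $c$ this forces $\bar u\lesssim T$. Lemma A.2 at $t=1$ now bounds the evaluation error by $E+\bar u\|\widehat q-q\|$. □

**Lemma C.2.** *With $\tau=n^{-\beta/(2\beta+1)}$, each block estimate satisfies $\mathbb E\min\{1,\|\widehat\Theta_t-\Theta_t\|\}\lesssim\tau$.*

*Proof.* Condition on fold 0. Since $\lambda_j=1$, we have $\|\zeta\|\le1$, and $\Lambda=\Lambda_j$ and $\widehat\Lambda=\widehat\Lambda_j$ do not depend on $j$. By Assumption 4.1(b),
$$\|Fu\|^2\ge\tfrac12\|\mathbb E[\psi\langle\phi,u\rangle]\|^2\ge\frac{\|\Sigma u\|^2}{2M^2}.$$
So $\Lambda$ has the same kernel as $\Sigma$, and its nonzero eigenvalues are at least $\lambda_*^2/(2M^2)$. Take $D=(\Lambda+\tau)^{-1}$. Then $\|\Theta_jD\|_{\rm HS}\lesssim\|\Theta_j\|_{\rm HS}$ and $v(D)\lesssim1+1/(n\tau^2)\lesssim1$.

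Let $\Omega$ be the event $\|\widehat\Lambda-\Lambda\|\le\tau/2$. By (7) and Lemma A.1(a),
$$\mathbb P(\Omega^c)\le4e^{-n\tau^2/128}\lesssim\tau,$$
because $n\tau^2=n^{1/(2\beta+1)}$. On $\Omega$ we have $\|(\widehat\Lambda+\tau)D-I\|\le1/2$. Multiplying (8) on the right by $D$ gives $\|\widehat\Theta_j-\Theta_j\|_{\rm HS}\le2\|(\Xi_j-\tau\Theta_j)D\|_{\rm HS}$. By Lemma A.3, (4) and Assumption 4.1(a),
$$\mathbb E\big[\mathbf 1_\Omega\|\widehat\Theta-\Theta\|_{\rm HS}^2\big]\lesssim\frac Ln+\tau^2+L^{-2\beta}\lesssim\tau^2.\qquad\square$$

The clipped error is at most $2T$. Lemma C.1 therefore gives, for every realization,
$$\sup_\pi|\widehat{\mathcal V}(\pi)-\mathcal V(\pi)|\lesssim T\sum_t\min\{1,\|\widehat\Theta_t-\Theta_t\|\}+T\|\widehat q-q\|.\tag{11}$$
For $\ell=1$, take expectations and use Lemma C.2 and $\mathbb E\|\widehat q-q\|\lesssim N^{-1/2}$.

For $\ell=\ell_\delta$, we may assume that $\tau$ is below a small constant, since otherwise the claim is trivial. By Markov's inequality, each block estimate is within some $r\lesssim\tau$ of $\Theta_t$ with probability at least $7/8$. By Hoeffding's inequality, with probability at least $1-Te^{-\ell/4}\ge1-\delta/2$, this holds for more than half of the blocks at every $t$. The selected ball then has radius at most $2r$ and contains one of these estimates. Its center is thus within $3r$ of $\Theta_t$. By Lemma A.1(a), $\|\widehat q-q\|\lesssim n^{-1/2}$ with probability at least $1-\delta/2$. Now apply (11).

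The bound on $\mathrm{SubOpt}(\widehat\pi)$ holds because $\widehat\pi$ maximizes $\widehat{\mathcal V}$ over $\Pi$. □

## D. Proof of Theorem 4.3

Since $\mathrm{SubOpt}\le2T$ and $C_1^{\pi^*}\ge1$, we may assume that $n\ge1$ and $\varepsilon\le1$.

**Lemma D.1.** *For each block and each $t$, with probability at least $7/8$,*
$$\widehat{\mathcal L}_t(\Theta_t)\le K_1\varepsilon^2\qquad\text{and}\qquad\|(\theta-\widehat\Theta_t)\Sigma_t^{1/2}\|_{\rm HS}^2\lesssim\widehat{\mathcal L}_t(\theta)\ \text{ for all }\theta.$$

*Proof.* The tuning gives $\tau_j=\tau_1j^{2\beta/c_2}$ with $2\beta/c_2>1$. Since $c_1,c_2\in[1,2]$, it also gives
$$\tau_1\ge K_0n^{-2c_1/(2c_1+1)},\qquad\lambda_1\ge K_0^{1/2}n^{-2/3}.\tag{12}$$

**Stage 1.** By (12), if $K_0$ is large, the inequalities of Lemma A.1(b) hold for $\psi$ in fold 0 at $\lambda_1$ with probability at least $23/24$. They then hold at every $\lambda_j\ge\lambda_1$. Condition on such a fold, so that $\mathbb E[\zeta\otimes\zeta]\preceq2I$.

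For $z=Qu$, Assumption 4.1(c) yields
$$\langle u,\Sigma u\rangle=\langle z,\Sigma_X^{c_1}z\rangle,\qquad\langle u,\Lambda_ju\rangle\ge\tfrac23\big\langle z,\Sigma_X^{c_1+1}(\Sigma_X+\lambda_j)^{-1}z\big\rangle.$$
For $x\ge0$ we have $x^{c_1}\le2x^{c_1+1}/(x+\lambda)+\lambda^{c_1}$, as is seen by treating $x\ge\lambda$ and $x<\lambda$ separately. Therefore
$$\Sigma\preceq3\Lambda_j+M^2\tau_j.\tag{13}$$

Take $D_j=(\Lambda_j+\tau_j)^{-1/2}$. Since $\mathrm{rank}\,\Lambda_j\lesssim1$, we have $v(D_j)\lesssim1+1/(n\lambda_j\tau_j)$. By Lemma A.3 and (12),
$$\sum_{j\le L}\mathbb E\|D_j(\widehat\Lambda_j-\Lambda_j)D_j\|_{\rm HS}^2\lesssim\frac1{n\tau_1}+\frac1{n^2\tau_1^{2+1/c_1}}\lesssim\frac1{K_0}.$$
So for large $K_0$, with probability at least $23/24$,
$$\|D_j(\widehat\Lambda_j+\tau_j)D_j-I\|\le\tfrac12\qquad\text{for all }j\le L.\tag{14}$$
On this event, the $j$th term of $\widehat{\mathcal L}(\theta)$ is between $1/2$ and $3/2$ times $\|(\theta_j-\widehat\Theta_j)D_j^{-1}\|_{\rm HS}^2$. Together with (13) and $\|\Sigma\|\le1$, this proves the second claim.

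**Stage 2.** By (8) and (14),
$$\|(\widehat\Theta_j-\Theta_j)D_j^{-1}\|_{\rm HS}\le2\|\Xi_jD_j\|_{\rm HS}+2\tau_j\|\Theta_jD_j\|_{\rm HS}.$$
By (13) and $\nu\le1/2$, we have $\|\Sigma^\nu D_j\|\lesssim\|\Sigma^\nu(\Sigma+\tau_j)^{-1/2}\|\le\tau_j^{\nu-1/2}$. Hence (4) gives
$$\tau_j\|\Theta_jD_j\|_{\rm HS}\lesssim j^{-\beta}\tau_j^{c_2/2}\|\Gamma_j\|_{\rm HS}=\varepsilon\|\Gamma_j\|_{\rm HS}.$$
By Lemma A.3 and the choice of $\varepsilon$,
$$\sum_{j\le L}\mathbb E\|\Xi_jD_j\|_{\rm HS}^2\lesssim\frac{\varepsilon^{-1/\beta}}n+\frac{\varepsilon^{-2(1+c_1)/(c_1c_2)}}{n^2}\lesssim\varepsilon^2.$$
Also $\|\Theta_{>L}\|_{\rm HS}^2\lesssim(L+1)^{-2\beta}\le\varepsilon^2$. For large $K_1$, Markov's inequality proves the first claim outside a further event of probability $1/24$. □

As in Appendix C, with probability at least $1-\delta$ two things happen. The conclusion of Lemma D.1 holds in more than half of the blocks at every $t$, and $\|\widehat q-q\|\lesssim\varepsilon$. In particular $\Theta\in\mathrm{conf}$. Two majorities share a block, so the triangle inequality gives
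$$\|(\theta_t-\Theta_t)\Sigma_t^{1/2}\|_{\rm HS}\lesssim\varepsilon\qquad\text{for all }\theta\in\mathrm{conf}\text{ and all }t.$$

Apply Lemma A.2 to $\pi^*$ and $\theta\in\mathrm{conf}$, averaging over $S_1$. By Assumption 4.1(d) and conditioning on $X_t$,
$$\Delta_t=\int\mathbb E\Big[w_t(X_t,o)\Big\langle\big(1,U_{t+1}(H_{t-1},o,A_t)\big),\big((\theta_t-\Theta_t)\mu_t\big)(o)\Big\rangle\Big]do.$$
Since $\theta\in\mathfrak S$, the Cauchy–Schwarz inequality gives $|\Delta_t|\lesssim(T-t+1)C_t^{\pi^*}\varepsilon$.

On $\mathfrak S$, replacing $\widehat q$ by $q$ changes a value by at most $\Delta_0=MT\|\widehat q-q\|\lesssim T\varepsilon$. Therefore
$$\mathcal V(\widehat\pi)\ge\inf_{\rm conf}\widehat{\mathcal V}(\widehat\pi,\theta)-\Delta_0\ge\inf_{\rm conf}\widehat{\mathcal V}(\pi^*,\theta)-\Delta_0\ge\mathcal V(\pi^*)-\sup_{\rm conf}\sum_{t=1}^T|\Delta_t|-2\Delta_0.$$
Since $n\asymp N_\delta$, the theorem follows. □

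## E. Proof of Theorem 4.4

In this appendix, constants depend only on $\beta,c_1,c_2$. The constant $\epsilon_0>0$ is sufficiently small, and $M$ is chosen last.

Let $\mathcal O$ be the circle $[0,1)$. Let $k_1$ and $k_0$ be the stationary kernels with unit diagonal and Fourier weights proportional to $(1+|j|)^{-2\beta/c_2}$ and $e^{-|j|}$, respectively. Use the kernel $\frac12(1+rr')k_1$ for $Y$ and $k_1\otimes k_1$ for $Z$. Then $\sigma_j\asymp j^{-\beta}$.

Suppose $v,v'$ have bounded Sobolev norms of order $\beta$ and $|x|\le1$. By Fourier expansion, the functions $f=(1+xr)v(o)$ and $f'=v'(o')v(o)$ satisfy
$$\|\Sigma_Y^{-\nu}f\|_{\mathcal H_Y}\lesssim1,\qquad\|\Sigma_Z^{-\nu}f'\|_{\mathcal H_Z}\lesssim1.\tag{15}$$
In both constructions, the bridges are defined on $\mathcal U_t$ by (2) and are zero on $\mathcal U_t^\perp$. Negative powers of $\Sigma_t$ are taken on $\mathcal U_t$.

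### E.1. Proof of Part (a)

**Construction.** The states are $0,+,-,\dagger$. The actions are $+$, $-$, and one action $\mathrm{reset}(s')$ for each state $s'$.

- If $a\in\{+,-\}$ and $s\in\{0,a\}$, the reward has density $1+r/2$, with mean $1/6$. The next state is uniform on $\{0,+,-\}$.
- If $a\in\{+,-\}$ and $s\notin\{0,a\}$, the reward is uniform and the next state is $\dagger$.
- After $\mathrm{reset}(s')$, the reward is uniform and the next state has law $(\delta_0+\delta_{s'})/2$.

The reward and the next state are conditionally independent. The covariate $O_0$ records a uniformly random reset $A_0$, which generates $S_1$. The behavior policy ignores the state. It plays each of $+,-$ with probability $p/2$ and each reset with probability $(1-p)/4$, for a constant $p$ fixed below. Let $\Pi$ consist of all history-dependent policies that never reset.

Let $g_+,g_-,g_\dagger$ be smooth densities supported in three different quarters of the circle. Put $L=\lceil N^{1/(2\beta+1)}\rceil$ and $\epsilon=\epsilon_0L^{-\beta}$. Divide the fourth quarter into $L$ equal arcs. On arc $k$, place a rescaled copy $f_k$ of a fixed smooth nonnegative bump, with $\int f_k=\epsilon/(4L)$. For signs $\xi=(\xi_{t,k})$, define
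$$\mathcal E_t(\cdot\mid0)=1,\qquad\mathcal E_t(\cdot\mid\dagger)=g_\dagger,\qquad\mathcal E_t(\cdot\mid\pm)=g_\pm+\sum_{k:\,\xi_{t,k}=\pm}\Big(f_k-\frac{\epsilon}{4L}g_\pm\Big).$$

**Assumptions.** A sum of bumps has Sobolev norm $O(\epsilon L^b)$ at each integer order $b$. By interpolation, the emissions have bounded Sobolev norms of order $\beta$.

Use the kernel $\mathbf 1\{a=a'\}k_0$ for $W$, and let $\psi_t$ be the indicator vector of $(A_{t-1},A_t)$. The functions $1,g_+,g_-,g_\dagger$ are linearly independent, and each $\iota_a$ is injective. So for small $\epsilon_0$, the $m_t(s,a)$ form a uniformly well-conditioned basis of $\mathcal U_t$. The same is then true of
$$\mathbb E[\phi(W_t)\mid A_{t-1}=\mathrm{reset}(s),A_t=a]=\tfrac12\big(m_t(0,a)+m_t(s,a)\big).$$
Each conditioning event has probability bounded below. This proves Assumption 4.1(b). By Jensen's inequality, it also shows that $\Sigma_t\gtrsim I$ on $\mathcal U_t$. With (15), Assumption 3.1 follows.

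**Information.** Let $Q_t^s$ be the density of the observed trajectory from $A_t$ onward, given $S_t=s$. Put $y_t=\max_s\int(Q_t^s)^2/Q_t^0$, with $y_{T+1}=1$, and let $C$ bound the squared $L^2$ norms of the emissions.

After a reset, the reward and the future do not depend on $s$. After an action $\pm$ in state $0$, the reward density is at least $1/2$, and the next state is $0$ with probability $1/3$. Convexity therefore gives $y_t\le1+6pC\,y_{t+1}$. With $p=1/(12C)$, we obtain $y_t\le2$ for every $t$.

A trajectory has density $\sum_s\alpha_s\,\mathcal E_t(o_t\mid s)\,Q_t^s$, where $\alpha_s$ is the joint density of the earlier data and $S_t=s$. This density is at least $\alpha_0Q_t^0$. Every transition gives $0$ at least as much mass as $+$ or $-$, so $\alpha_\pm\le\alpha_0$.

Flipping $\xi_{t,k}$ changes only $\mathcal E_t(\cdot\mid\pm)$, by functions $d_\pm$ with $\|d_\pm\|^2\lesssim\epsilon^2/L$. The $\chi^2$ divergence per trajectory is thus at most
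$$2y_t(\|d_+\|^2+\|d_-\|^2)\lesssim\epsilon_0^2/N.$$
By Pinsker's inequality, the two laws of the dataset are within total variation $1/2$.

**Suboptimality.** The emissions of $+$ and $-$ have disjoint supports. Hence the optimal policy in $\Pi$ never makes an *error*, meaning action $-s$ in a state $s\in\{+,-\}$. Under $\Pi$, the state $\dagger$ is absorbing. For $\pi\in\Pi$, let $h_t$ be the probability of an error at stage $t$ given $S_t\ne\dagger$. Then
$$\mathrm{SubOpt}(\pi)=\frac7{48}\sum_{t=1}^T\Big(1-\prod_{i\le t}(1-h_i)\Big).$$
Define
$$E_{t,k}=\frac{4L}\epsilon\int f_k(o)\,\mathbb E^\pi\big[\pi_t(-\xi_{t,k}\mid o,H_{t-1})\,\big|\,S_t\ne\dagger\big]\,do\in[0,1].$$
Given $S_t\ne\dagger$, the state is independent of $H_{t-1}$ and takes each sign with probability at least $1/7$. So $h_t\ge\frac{\epsilon}{28L}\sum_kE_{t,k}$.

The conditional law of $H_{t-1}$ does not involve $\xi_{t,k}$. For fixed $\pi$, flipping that sign therefore replaces $E_{t,k}$ by $1-E_{t,k}$. Under the uniform prior on $\xi$, the total variation bound gives $\mathbb EE_{t,k}\ge1/4$ for the output of any learner.

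It follows that the average of $E_{t,k}$ over $t\le\lceil T/2\rceil$ and $k\le L$ is at least $1/8$ with probability at least $1/7$. On this event,
$$\mathrm{SubOpt}(\widehat\pi)\gtrsim T\big(1-e^{-T\epsilon/448}\big)\gtrsim\min\{T,T^2\epsilon\}.$$
Some fixed $\xi$ attains this probability. The claim about evaluation follows by maximizing the estimated value over $\Pi$. □

### E.2. Proof of Part (b)

For $T=1$, the family above satisfies all of Assumption 4.1. Indeed, $X_1$ takes finitely many values with probabilities bounded below, $w_1=\pi^*_1(A_1\mid o)/\pi^b(A_1)$ is bounded, and $\Theta_1$ is bounded. Replacing a reset by $+$ cannot reduce the value. So the bound $N^{-\beta/(2\beta+1)}$ also holds for unrestricted $\Pi$.

It remains to treat the case in which the second term is the larger one. Its exponent is then below $1/2$, so $c_1c_2<1+c_1$. Put
$$k=\big\lceil N^{2/(1+c_1+c_1c_2)}\big\rceil,\qquad\epsilon=\epsilon_0k^{-c_1/2},\qquad\kappa=\epsilon^{c_2-1}/64.$$
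These satisfy
$$N\epsilon^2/k\le\epsilon_0^2,\qquad N^2\epsilon^4\kappa^2/k\le\epsilon_0^4,\qquad\epsilon\lesssim\kappa.\tag{16}$$

**Construction.** A model is indexed by $\rho\in\{1/2,1/4\}$ and $\xi\in\{\pm1\}^k$. Let $\alpha=2\epsilon/\rho$ and $g(o)=\cos2\pi o$.

- The state $(z,s,b)\in\{\pm1\}^3$ has probability $(1+zs/2)/8$. It emits the density $1+\rho sg$.
- The covariate is $O_0=(b,i,\eta)$. Here $i$ is uniform on $\{1,\dots,k\}$, and $\eta\in\{\pm1\}$ has conditional probability $(1+\alpha\xi_i\eta z)/2$.
- The actions are $+1,-1,2,3$. The behavior policy is $(1+\chi_a)/4$, with $\chi_{\pm1}=\pm\alpha z$ and $\chi_2=-\chi_3=b(s-z/2)/(12\rho)$.
- The reward has density $1+r\bar R(s,a)$ and mean $\bar R(s,a)/3$. We set $\bar R(s,\pm1)=\pm u+vs$ and $\bar R(s,2)=\bar R(s,3)=-8\kappa$.

The numbers $u,v$ solve
$$u+\epsilon v/\rho=10\epsilon\kappa,\qquad\epsilon u+\rho v=\kappa.\tag{17}$$
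Thus $u=\epsilon\kappa(10-\rho^{-2})/(1-\epsilon^2/\rho^2)$, and $|v|\le5\kappa$ for small $\epsilon_0$. The action $a^*=\mathrm{sign}(u)$ is $+1$ for $\rho=1/2$ and $-1$ for $\rho=1/4$. In every state, its mean reward exceeds that of each other action by at least $4\epsilon\kappa$.

**Coverage.** The conditional mean of $\xi_i\eta$, given the state and the action, is $\alpha z$. So the bounded function $w=4\cdot\mathbf 1\{A=a^*\}(1-a^*\xi_i\eta)/(1-\alpha^2)$ satisfies Assumption 4.1(d).

**Source condition.** We have $\mu=\iota_A(1+\rho\bar sg)$, where $\bar s=\mathbb E[s\mid X]$. Using $\mathbb E[z\chi_2\mid b]=0$ and $\mathbb E[s\chi_2\mid b]=b/(16\rho)$, Bayes' rule gives
$$\bar s=\frac{\alpha(A+\xi_i\eta)}{2(1+\alpha^2A\xi_i\eta)}\ \ (A=\pm1),\qquad\bar s=\pm\frac b{16\rho}+\frac{\alpha\xi_i\eta}2\ \ (A=2,3).\tag{18}$$
Hence $\mathrm{Var}(\bar s\mid A=a)\gtrsim\epsilon^2$ for every $a$, and it is $\gtrsim1$ for $a=2,3$.

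Let $(x_a)$ be orthonormal in $\mathbb R^4$. Put $x'_a=x_a$ for $a=2,3$ and $x'_{\pm1}=x_2+x_{\pm1}$. Use the kernel $\frac12\langle x'_a,x'_{a'}\rangle k_0$ for $W$. The space $\mathcal U$ has the fixed basis $\{\iota_a1,\iota_ag\}$. Let $P_0$ project onto the span of the basis vectors with $a\in\{2,3\}$. The variance bounds give $\Sigma\gtrsim\epsilon^2I$ on $\mathcal U$ and $\Sigma\gtrsim P_0$.

Write $B_R=B_0+B_1$, where $B_0\iota_af=f(o)$ for $f\in\mathrm{span}\{1,g\}$. The choice of $x'_{\pm1}$ gives $B_0=B_0P_0$, and the choice of $\bar R$ gives $\|B_1\|\lesssim\kappa$. Therefore
$$\|B_R\Sigma^{-\nu}\|\lesssim\|P_0\Sigma^{-1/2}\|+\kappa\epsilon^{-2\nu}\lesssim1.$$
The range of $B_R$ lies in the span of four fixed eigenfunctions of $\Sigma_Y$. This proves Assumption 3.1, and Assumption 4.1(e) follows because $T=1$. If $c_2=1$, only $\|B_R\|\lesssim1$ is needed, and we may take $x_a'=x_a$.

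**First stage.** For $X$, use the kernel $\frac12\mathbf 1\{(a,b)=(a',b')\}\big(1+\mathbf 1\{(i,\eta)=(i',\eta')\}\big)$. Its integral operator is
$$\mathcal If=\tfrac1{16}\mathbb E[f\mid A,b]+\tfrac12p_Xf,$$
where $p_X\asymp1/k$ is the probability mass function of $X$. Thus $\|\mathcal I^{-1}\|\lesssim k$.

If $f$ depends only on $(A,b)$, then $f=16\mathcal If-8p_Xf$. Since $c_1\le2$, this gives $\|\mathcal I^{-c_1/2}f\|\lesssim\|f\|$. By (18), for a unit vector $u'\in\mathcal H_W$, the function $\langle u',\mu\rangle$ is a bounded function of $(A,b)$ plus $O(\epsilon)$. Hence
$$\|\mathcal I^{-c_1/2}\langle u',\mu\rangle\|_{L^2}\lesssim1+k^{c_1/2}\epsilon\lesssim1.$$
This is Assumption 4.1(c), which implies 4.1(b).

**Information.** Write $y=(b,a,o,r)$. With respect to the uniform measure, one trajectory has density
$$\mathbb E\big[(1+\alpha\xi_i\eta z)(1+\chi_a)(1+\rho sg)(1+r\bar R)\,\big|\,b\big]=p_0(y)\big(1+\xi_i\eta\,h_\rho(y)\big).$$
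Expanding the product and using (17),
$$p_0=1+\epsilon ag+r\kappa(10\epsilon a+g)\ \ (a=\pm1),\qquad p_0=(1\pm bg/16)(1-8\kappa r)\ \ (a=2,3).$$
This does not depend on $\rho$, and it is at least $1/2$. The same expansion gives
$$p_0h_\rho=\epsilon g+\alpha^2a+O(\epsilon\kappa)\ \ (a=\pm1),\qquad p_0h_\rho=\epsilon g(1-8\kappa r)\ \ (a=2,3).$$
Consequently $\Delta:=\|h_{1/2}-h_{1/4}\|_\infty\lesssim\epsilon\kappa$. Also $\|h_\rho\|_\infty\le\alpha\le\bar h:=8\epsilon$.

Draw $\xi$ uniformly, and condition on the $N$ indices $i$, whose law is free of $\rho$ and $\xi$. The data then split into $k$ independent cells. Use $p_0$ times the uniform law of $\eta$ as the reference measure. A cell with $n$ observations has likelihood ratio
$$\mathsf L_\rho=\frac12\sum_{x=\pm1}\prod_{l\le n}\big(1+x\eta_lh_\rho(y_l)\big)=\sum_{|I|\text{ even}}\ \prod_{l\in I}\eta_lh_\rho(y_l).$$
By the arithmetic–geometric mean inequality, $\mathsf L_\rho\ge(1-\bar h^2)^{n/2}\ge e^{-n\bar h^2}$. Terms indexed by different sets $I$ are orthogonal, so
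$$\|\mathsf L_{1/2}-\mathsf L_{1/4}\|_{L^2}^2\le\sum_{j\ge2}\binom nj j^2\bar h^{2j-2}\Delta^2\le2n(n-1)\bar h^2\Delta^2e^{n\bar h^2}.$$
The Kullback–Leibler divergence in this cell is at most the $\chi^2$ divergence, and hence at most $2n(n-1)\bar h^2\Delta^2e^{2n\bar h^2}$.

For $n\sim\mathrm{Bin}(N,1/k)$ and $x=e^{2\bar h^2}$, (16) gives
$$\mathbb E[n(n-1)x^n]\le(N/k)^2x^2e^{N(x-1)/k}\lesssim(N/k)^2.$$
Summing over cells, the divergence between the two mixtures is $\lesssim N^2\epsilon^4\kappa^2/k\le\epsilon_0^4$. Their total variation distance is therefore at most $1/2$.

**Suboptimality.** The observation $O_1$ is uniform in every model. So the probability that a given policy plays $+1$ is the same in all of them. Test $\rho$ by asking whether this probability exceeds $1/2$ for $\widehat\pi$. Under one of the two mixtures, and hence under some model, the test errs with probability at least $1/4$. When it errs, $\widehat\pi$ plays $a^*$ with probability at most $1/2$, and
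$$\mathrm{SubOpt}(\widehat\pi)\ge2\epsilon\kappa\gtrsim N^{-\frac{c_1c_2}{1+c_1+c_1c_2}}.\qquad\square$$
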